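# Second-Order Agnostic Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Pál and Shalev-Shwartz [2009] proved that a class of Littlestone dimension $d$ can be learned online with regret $O(\sqrt{dT\ln T})$. This was later improved to $O(\sqrt{dT})$, and then to $O(\sqrt{dM^\star}+d)$, where $M^\star$ is the number of mistakes of the best hypothesis. We strengthen these bounds in two ways, using one algorithm that needs no tuning. First, on every sequence its regret is
$$O\Big(\sqrt{dV\ln(e+M^\star/V)}+d\ln(e+M^\star/d)\Big),$$
where $V$ is the total variance of its predictions. This implies the earlier bounds, and the tradeoff between regret and variance is optimal. Second, we describe any label source, adversarial or random, by a noise profile. For every profile we determine, up to a universal constant, the worst-case regret over classes of dimension $d$. In particular, we obtain the optimal rate under Tsybakov noise for every class, with no logarithmic factor. The upper bounds extend to margin-based classes.

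## 1 Introduction

This paper asks which label sources force an online learner to incur large regret. On each of $T$ rounds, the learner sees an instance, makes a randomized guess at its binary label, and then sees the label. Its regret is its expected number of mistakes minus the number $M^\star$ of mistakes of the best hypothesis in a class $\mathcal H$.

When $M^\star=0$, the optimal deterministic mistake bound is the Littlestone dimension $d$ of $\mathcal H$ [Littlestone, 1988]. For arbitrary labels, the main theorem of Ben-David et al. [2009] places the optimal regret between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\ln T})$. Alon et al. [2021] removed the logarithm, and Ashkezari and Ben-David [2026] did the same for arbitrary label spaces. Filmus et al. [2023] refined the binary bound to $\Theta(\sqrt{dM^\star}+d)$.

These bounds treat all sequences with the same $M^\star$ alike. Yet if a quarter of the labels are flipped at random, regret $O(d\ln T)$ is possible. For finitely many experts, such differences are captured by second-order bounds, which depend on the variance $V$ of the learner's predictions [Cesa-Bianchi et al., 2007]. Applied to the experts of Ben-David et al., they give $O(\sqrt{dV\ln T}+d\ln T)$, which brings back the logarithm that Alon et al. removed. Our first contribution is an optimal second-order bound, which implies both this bound and that of Filmus et al.

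Our second contribution is a bound that depends only on the label source. Fast rates are known under bounded noise [Ben-David et al., 2009], under Bernstein and Tsybakov conditions [Koolen et al., 2016, Wu et al., 2023], and under corrupted noise [Ito, 2021]. For infinite classes, these methods pay a factor $d\ln T$ for the size of the expert pool. We give a single formula that covers every mixture of noise rates, and we prove a matching lower bound for every profile. The formula shows when a logarithm is needed. Under Tsybakov noise it is not.

Third, our algorithm uses the class only through a mistake-bounded learner. It therefore also improves the margin-based bounds of Ben-David et al.

### 1.1 Outline of Our Main Results

Labels are $\pm1$, and $1\le d=\mathrm{Ldim}(\mathcal H)<\infty$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. Let $p_t$ be the probability that the learner predicts $+1$ on round $t$, and let $L$ be its expected number of mistakes on the given sequence. We write
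$$\mathrm{Reg}=L-M^\star,\qquad V=\sum_{t=1}^Tp_t(1-p_t),\qquad B_\eta(n)=\frac d\eta\ln\Big(e+\frac{\eta^2n}{d}\Big).$$
Let $\mathcal S_d$ be the class of functions on $\mathbb N$ that equal $+1$ on at most $d$ points. Its Littlestone dimension is $d$.

**Arbitrary labels.** The first result makes no assumption about the examples.

**Theorem 1.** *For every class $\mathcal H$ there is a learner, depending only on $\mathcal H$, such that on every finite sequence of examples and for all $\eta\in(0,1]$,*
$$\mathrm{Reg}\le\eta V+C\,B_\eta(M^\star).\tag{1}$$
*Consequently,*
$$\mathrm{Reg}\le C\sqrt{dV\ln(e+M^\star/V)}+Cd\ln(e+M^\star/d),\tag{2}$$
*where the first term is $0$ if $V=0$.*

*Conversely, let $0<\eta\le3/4$ and $T\ge64d/\eta^2$. Every learner for $\mathcal S_d$ has $\mathrm{Reg}\ge\eta V+cB_\eta(T)$ on some sequence of length $T$.*

To recover the earlier bounds, note that $V\le L=M^\star+\mathrm{Reg}$. Taking $\eta=\frac12\sqrt{d/(M^\star+d)}$ in (1) gives $\mathrm{Reg}\le C(\sqrt{dM^\star}+d)$. Since also $\mathrm{Reg}\le T$, we get $\mathrm{Reg}\le C\sqrt{dT}$.

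**Stochastic noise.** Now let the examples come from any random process, possibly adaptive. We assume that the learner's computations are measurable, which is automatic for discrete processes. Let $\mathcal F_t$ contain the past examples, the instance $x_t$, and the choices the environment makes before drawing $y_t$.

Fix $h\in\mathcal H$. The *noise rate* of round $t$ is $\gamma_t=\Pr[y_t\ne h(x_t)\mid\mathcal F_t]\in[0,1]$, and its *edge* is $1-2\gamma_t$. The *noise profile* is the sequence $M_0\ge M_1\ge\cdots$ defined by
$$M_i=\sup\Big\{\mathbb E\sum_ta_t\gamma_t\ :\ \mathbb E\sum_ta_t(1-2\gamma_t)\le2^{-i}\,\mathbb E\sum_ta_t\Big\},\tag{3}$$
where the weights $a_t\in[0,1]$ are $\mathcal F_t$-measurable. Thus $M_i$ is the largest expected number of flipped labels in a selection of rounds whose average edge is at most $2^{-i}$. In particular, $M_0$ is the expected number of mistakes of $h$. Put
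$$\Phi_d(M)=d+d\sum_{i\ge0}2^i\ln\Big(1+\frac{M_i}{4^id}\Big).$$

**Theorem 2.** *For every environment and every $h\in\mathcal H$, the learner of Theorem 1 satisfies $\mathbb E[\mathrm{Reg}]\le C\,\Phi_d(M)$.*

The regret here is still measured against the best hypothesis in hindsight. A fixed sequence is the special case $\gamma_t\in\{0,1\}$. There, the best $h$ has $M_i\le M^\star$ for all $i$, and so $\Phi_d(M)\le d+C\sqrt{dM^\star}$. The bound of Filmus et al. thus corresponds to a constant profile. The next theorem shows that the formula is tight for every other profile as well.

**Theorem 3.** *Let $N_0\ge N_1\ge\cdots\ge0$ and $T\ge\max\{N_0,d\}$. For every learner for $\mathcal S_d$ there are an environment and a hypothesis $h$ such that $M_i\le N_i$ for all $i$ and $\mathbb E[\mathrm{Reg}]\ge c\,\Phi_d(N)$. For every infinite class of dimension $d$, the same holds with $c/d$ in place of $c$.*

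We record two special cases.

**Corollary 4 (Tsybakov noise).** *Let $\alpha\ge0$ and $A\ge d$. Suppose that all $\gamma_t\le1/2$, and that for each $\eta\in(0,1)$ the expected number of rounds with edge at most $\eta$ is at most $A\eta^\alpha$. Then*
$$\mathbb E[\mathrm{Reg}]\le C(1+\alpha)\,d^{\frac{1+\alpha}{2+\alpha}}A^{\frac1{2+\alpha}}.$$
*If $A\le T$, then for every class of dimension $d$ and every learner, some such environment forces expected regret at least $c\,d^{\frac{1+\alpha}{2+\alpha}}A^{\frac1{2+\alpha}}$.*

**Corollary 5 (Corrupted bounded noise).** *Suppose that all but $K$ rounds have edge at least $\Delta\in(0,1]$. Then*
$$\mathbb E[\mathrm{Reg}]\le C\Big(\frac d\Delta\ln\Big(e+\frac{\Delta^2T}d\Big)+\sqrt{\frac{dK}\Delta}\Big).$$

When $K=0$, each disagreement with $h$ costs at least $\Delta$ in expectation, so $\mathbb E V\le\mathbb E[\mathrm{Reg}]/\Delta$. For labels flipped independently with probability $1/4$, the right side of (2) therefore has expectation $O(d\ln T)$. The first-order bound on the same sequences is of order $\sqrt{dT}$.

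**Margin-based bounds.** A real-valued hypothesis $h$ makes a *$\mu$-margin mistake* on $(x,y)$ if $yh(x)<\mu$. Let $\mathrm{Ldim}_\mu$ be the corresponding dimension of Ben-David et al. [2009].

**Theorem 6.** *The upper bounds of Theorems 1 and 2 hold for real-valued classes, with $d=\mathrm{Ldim}_\mu(\mathcal H)\ge1$ and with $M^\star$ and $\gamma_t$ defined by $\mu$-margin mistakes.*

## 2 Background: Mistake Bounds and Competitors

A sequence of examples is *realizable* if some $h\in\mathcal H$ labels all of it correctly. Consider a complete binary tree with an instance at each internal node and the labels $\pm1$ on its two outgoing edges. The tree is *shattered* if every branch is realizable, and $\mathrm{Ldim}(\mathcal H)$ is the greatest depth of a shattered tree.

Littlestone [1988] gave a deterministic algorithm, SOA, that makes at most $d$ mistakes on every realizable sequence. We write $\mathrm{SOA}(S,x)$ for its prediction on $x$ after the examples $S$, with an arbitrary fixed value if $S$ is not realizable. Our upper bounds use only this mistake bound and the fact that subsequences of realizable sequences are realizable.

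**Definition 7 (Competitor).** *A vector $\sigma\in\{\pm1\}^T$ is a competitor for $(x_1,y_1),\dots,(x_T,y_T)$ if the examples with $\sigma_t=y_t$ form a realizable sequence.*

Every $h\in\mathcal H$ gives the competitor $\sigma_t=h(x_t)$. The extra generality is used in Section 5.

We need three elementary estimates. For $\eta\in(0,1]$ and $n,a\ge0$,
$$200B_\eta(n)\le\eta n+1060\,d/\eta,\tag{4}$$
$$\sum_{i\ge0:\ 2^{-i}\ge\eta/4}B_{2^{-i}}(n)\le CB_\eta(n),\tag{5}$$
$$\sum_{i\ge0}2^i\ln(1+a^2/4^i)\le Ca.\tag{6}$$
The first follows from $\ln(e+a)\le a/200+\ln200$. The second follows from $B_{s\eta}(n)\le s^{-1}(1+2\max\{0,\ln s\})B_\eta(n)$. In the third, the terms decay geometrically on both sides of $2^i=a$.

## 3 Second-Order Regret with Arbitrary Labels

We build the learner in three steps. A randomized expert tracks any competitor to a prescribed accuracy. A forecaster combines such experts to estimate the mean of the next label. Finally, a cascade of increasingly precise forecasters makes the predictions, each passing to the next the rounds on which it is unsure.

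### 3.1 A Randomized Expert

Experts that simulate SOA come from Ben-David et al. [2009], and randomizing their update times comes from Alon et al. [2021]. Tracking a hypothesis only where it is correct is due to Hanneke et al. [2023]. The lemma below is a weighted, horizon-free form of the one-sided fractional cover of Ashkezari and Ben-David [2026].

> **Algorithm 1** Expert$(\delta)$, for $\delta\ge2$
>
> **initialize:** $S$ is the empty list
>
> **for** $t=1,2,\dots$
> 1. receive $x_t$ and output $e_t=\mathrm{SOA}(S,x_t)$
> 2. receive $y_t$ and a weight $v_t\in[0,1]$, and set $G_t=v_1+\dots+v_t$
> 3. with probability $q_t=dv_t/(d\delta+G_t)$, append $(x_t,y_t)$ to $S$

**Lemma 8.** *Fix the examples, the weights and a competitor $\sigma$. Let $P$ be the law of the expert's coin tosses. There is another law $Q$ on these tosses such that*
$$\mathbb E_Q\sum_tv_t\mathbf 1[\sigma_t=y_t\ne e_t]\le d\delta,$$
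*and $\ln(Q/P)\le3d\ln\big(1+G_T/(d\delta)\big)$ on the support of $Q$.*

*Proof.* Under $Q$, append the example with probability $v_t/\delta$ if $\sigma_t=y_t\ne e_t$, and never otherwise. The resulting list is realizable, and SOA errs on each of its entries. So the list has length at most $d$. Its expected length is $\delta^{-1}\mathbb E_Q\sum_tv_t\mathbf 1[\sigma_t=y_t\ne e_t]$, which proves the first claim.

Each of the at most $d$ appending rounds contributes a factor $1+G_t/(d\delta)$ to $Q/P$. Every other round contributes at most $1/(1-q_t)\le e^{2q_t}$, since $q_t\le1/2$. Finally,
$$\sum_tq_t\le d\sum_t\ln\frac{d\delta+G_t}{d\delta+G_{t-1}}=d\ln\Big(1+\frac{G_T}{d\delta}\Big).\qquad\blacksquare$$

### 3.2 A Forecaster That Passes Tests

A *test* is a function $\phi:\{\pm1\}\times[-1,1]\to[-1,1]$ that is continuous in its second argument and satisfies $\phi(1,\beta)\ge\phi(-1,\beta)$ for all $\beta$.

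On round $t$, the forecaster receives $x_t$ and three tests $\phi^1_t,\phi^2_t,\phi^3_t$. It announces $\beta_t\in[-1,1]$ and then sees $y_t$. For each of the three sequences of tests, with the superscript suppressed, let
$$g_t=\frac{y_t-\beta_t}2,\qquad z_t(s)=\phi_t(s,\beta_t)\,g_t,\qquad v_t=\max_{s=\pm1}|z_t(s)|\le1.$$
The aim is to keep $\sum_tz_t(\sigma_t)$ small for every competitor $\sigma$. We combine defensive forecasting [Vovk et al., 2005], the product potential of Cesa-Bianchi et al. [2007], and chaining (see Gaillard and Gerchinovitz [2015] for an earlier algorithmic use).

Let $\eta=2^{-J}$ with $J\ge2$ an integer. For $0\le i<J$, set
$$\delta_i=4^{J-i},\qquad\lambda_i=2^{i-J-1}\le\tfrac14.$$
For each sequence of tests, consider independent experts $e^0,\dots,e^{J-1}$, where $e^i$ is Expert$(\delta_i)$ run with the weights $v_t$. Define
$$\xi_{0,t}=z_t(e^0_t),\qquad\xi_{i,t}=z_t(e^i_t)-z_t(e^{i-1}_t)\quad(i\ge1),$$
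$$W_t=\sum_{i<J}2^{-i-1}\,\mathbb E_P\prod_{\tau\le t}(1+\lambda_i\xi_{i,\tau}).$$
All factors are positive, since $|\lambda_i\xi_{i,\tau}|\le1/2$. The forecaster computes these expectations exactly and tosses no coins.

The joint law of the experts' outputs through round $t$ does not depend on $\beta_t$ or $y_t$. Hence the increment of $W^1+W^2+W^3$ on round $t$ has the form $g_tF_t(\beta_t)$, where $F_t$ is a continuous function known before $\beta_t$ is chosen.

> **Algorithm 2** Forecaster$(\eta)$
>
> **for** $t=1,2,\dots$
> 1. receive $x_t$ and the three tests, and compute $F_t$
> 2. if $F_t$ has a zero in $[-1,1]$, let $\beta_t$ be the smallest one; otherwise let $\beta_t\in\{\pm1\}$ be the sign of $F_t$
> 3. announce $\beta_t$ and receive $y_t$

**Lemma 9.** *For each of the three sequences of tests, every $T$, and every competitor $\sigma$,*
$$\sum_{t\le T}z_t(\sigma_t)\le\frac\eta2\sum_{t\le T}|z_t(\sigma_t)|+100\,B_\eta\Big(\sum_{t\le T}v_t\Big).$$

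*Proof.* The choice of $\beta_t$ gives $g_tF_t(\beta_t)\le0$ for both values of $y_t$. So the three potentials always sum to at most $3$, and
$$\mathbb E_P\prod_t(1+\lambda_i\xi_{i,t})\le6\cdot2^i.$$

Fix the realized play and $\sigma$, and let $\ell=\ln(e+\eta^2\sum_tv_t/d)\ge1$. Under $Q$, let the experts be independent, each with its law from Lemma 8. Put
$$Z=\sum_tz_t(\sigma_t),\qquad Z_i=\mathbb E_Q\sum_tz_t(e^i_t),\qquad D_i=\mathbb E_Q\sum_t|z_t(e^i_t)-z_t(\sigma_t)|,$$
and $Z_{-1}=0$.

The $i$th product involves at most two experts. For each of them, $\ln(Q/P)\le3d(\ell+i\ln4)$. Changing measure and applying Jensen's inequality gives
$$\mathbb E_Q\sum_t\ln(1+\lambda_i\xi_{i,t})\le\ln(6\cdot2^i)+6d(\ell+i\ln4)\le(8+10i)\,d\ell.$$
Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain
$$Z_i-Z_{i-1}\le\lambda_i\,\mathbb E_Q\sum_t\xi_{i,t}^2+\frac{(8+10i)\,d\ell}{\lambda_i}.\tag{7}$$
Moreover, $|\xi_{0,t}|\le1$ and $|\xi_{i,t}|\le2$, so
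$$\mathbb E_Q\sum_t\xi_{0,t}^2\le\sum_t|z_t(\sigma_t)|+D_0,\qquad\mathbb E_Q\sum_t\xi_{i,t}^2\le2(D_i+D_{i-1})\quad(i\ge1).\tag{8}$$

Next we bound $D_i$. Tests are monotone and $y_tg_t\ge0$, so $z_t(y_t)\ge z_t(-y_t)$. Thus $z_t(\sigma_t)-z_t(e^i_t)$ is positive only if $\sigma_t=y_t\ne e^i_t$, and it is then at most $2v_t$. By Lemma 8, the positive parts of these differences have expected sum at most $2d\delta_i$. Therefore
$$Z-Z_i\le2d\delta_i,\qquad D_i\le Z_i-Z+4d\delta_i.$$

Let $b$ be the first index in $\{0,\dots,J-1\}$ with $Z_b\ge Z$, or $b=J-1$ if there is none. Let $X=\max\{Z_b-Z,0\}$. Then $D_i\le4d\delta_i$ for $i<b$, and $D_b\le4d\delta_b+X$. Since $\delta_{J-1}=4$, we also have $Z+X\le Z_b+8d$.

Now sum (7) over $i\le b$. Using (8), $\lambda_i\delta_i=2^{-i-1}/\eta$ and $2\lambda_b\le1/2$, we get
$$Z+X\le\frac\eta2\sum_t|z_t(\sigma_t)|+\frac X2+8d+\frac d\eta\Big(2+20\sum_{i\ge1}2^{-i}\Big)+\frac{2d\ell}\eta\sum_{i\ge0}(8+10i)2^{-i}.$$
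The last three terms total at most $(2+22+72)\,d\ell/\eta\le100\,d\ell/\eta$. ∎

### 3.3 A Cascade of Forecasters

For $j\ge0$, let $\eta_j=2^{-j-2}$ and $B_j=B_{\eta_j}$. Level $j$ runs Forecaster$(\eta_j)$. It follows the sign of a forecast larger than $\eta_j$ in absolute value, and it randomizes on smaller forecasts. Once it has accumulated enough variance, it opens a gate and passes its doubtful rounds to level $j+1$.

A single level resembles the abstaining learners of Neu and Zhivotovskiy [2020]. The cascade adds two features. Each level is charged only for the weight that reaches it, and the gate keeps this charge below the variance cost of the preceding level.

Write $[a]_u^v$ for $a$ clipped to the interval $[u,v]$.

> **Algorithm 3** Cascade
>
> **initialize:** $H_j=0$ and $n_{j+1}=0$ for all $j\ge0$
>
> **for** $t=1,2,\dots$
> 1. receive $x_t$ and set $w_{0,t}=1$
> 2. **for** $j=0,1,\dots$, while $w_{j,t}>0$:
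>    - set $o=1$ (gate open) if $\eta_jH_j\ge1600B_j(n_{j+1})$, and $o=0$ otherwise
>    - let $r(\beta)=[\beta/\eta_j]_{-1}^1$ and $u(\beta)=o\,w_{j,t}\,[2-|\beta|/\eta_j]_0^1$
>    - obtain $\beta_{j,t}$ from forecaster $j$, giving it $x_t$ and the tests
>      $$\phi^1(s,\beta)=(w_{j,t}-u(\beta))\frac{s-r(\beta)}2,\qquad\phi^2(s,\beta)=u(\beta)s,\qquad\phi^3(s,\beta)=s$$
>    - set $r_{j,t}=r(\beta_{j,t})$, $\ w_{j+1,t}=u(\beta_{j,t})$ and $k_{j,t}=w_{j,t}-w_{j+1,t}$
>    - add $k_{j,t}(1-r_{j,t}^2)$ to $H_j$, and add $w_{j+1,t}$ to $n_{j+1}$
> 3. predict $+1$ with probability $p_t=\frac12\big(1+\sum_jk_{j,t}r_{j,t}\big)$
> 4. receive $y_t$ and give it to the forecasters consulted on this round

A gate is closed the first time its level is consulted. Hence round $t$ consults at most $t$ levels, and $\sum_jk_{j,t}=1$. For levels that are not consulted, set $w_{j,t}=k_{j,t}=0$. A competitor remains a competitor on any subsequence, so Lemma 9 applies at every level.

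Below, $H_j$ and $n_j$ denote the values after round $T$, and $n_0=T$. We also write $\Gamma=\sum_t|y_t-\beta_{0,t}|/2$.

**Lemma 10.** *Let $\sigma$ be a competitor that differs from the labels on $M$ rounds.*

*(a) $\sum_jH_j\le4V$. For every $j$, $H_j\le n_j$ and $\eta_jH_j\le1601B_j(n_{j+1})$.*

*(b) If $n_{j+1}>0$, then $\eta_jH_j\ge800B_j(n_{j+1})$.*

*(c) $\Gamma\le3M+3000d$, and $4\Gamma\ge n_1\ge n_2\ge\cdots$.*

*(d) $L-M\le200B_0(\Gamma)+\sum_j\eta_jH_j$.*

*(e) For $j\ge1$, $\ \sum_tw_{j,t}\sigma_ty_t\le8\eta_jn_j+530\,(d/\eta_j)\,\mathbf 1[n_j>0]$.*

*Proof.* (a) By Jensen's inequality,
$$\sum_jk_{j,t}(1-r_{j,t}^2)\le1-(2p_t-1)^2=4p_t(1-p_t).$$
The bound $H_j\le n_j$ holds because $k_{j,t}\le w_{j,t}$. If gate $j$ is open and $|r_{j,t}|<1$, then $k_{j,t}=0$. So $H_j$ grows only on rounds when the gate is closed, and by at most $1$ each time. The last bound follows because $B_j$ is increasing and at least $1$.

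(b) Consider the last round on which $n_{j+1}$ grew. The gate was open, and the counter was within $1$ of its final value. Increasing the argument of $B_j$ by at most $1$ at most doubles its value.

(c) Use the third test at level $0$. The term $\sigma_tg_t$ equals $|g_t|$ if $\sigma_t=y_t$, and is at least $|g_t|-2$ otherwise. Lemma 9 and (4) give
$$\Gamma-2M\le\Gamma/8+100B_0(\Gamma)\le\Gamma/4+2120d,$$
which proves the first bound. If $w_{1,t}>0$, then $|\beta_{0,t}|\le1/2$ and so $|g_t|\ge1/4$. Hence $n_1\le4\Gamma$. Finally, $w_{j+1,t}\le w_{j,t}$ for all $j$ and $t$.

(d) We have $L-M=\sum_jR_j$, where
$$R_j=\sum_ty_tf_t,\qquad f_t=k_{j,t}(\sigma_t-r_{j,t})/2.$$
Fix $j$ and write $y_t=2g_t+\beta_{j,t}$. Lemma 9 for the first test gives
$$R_j\le\sum_t\big(\eta_j|f_t|+\beta_{j,t}f_t\big)+200B_j\Big(\sum_tv_t\Big).$$
Here $\sum_tv_t\le n_j$, and for $j=0$ also $\sum_tv_t\le\Gamma$. For each round,
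$$\eta_j|f_t|+\beta_{j,t}f_t=\tfrac12k_{j,t}(1-\sigma_tr_{j,t})(\eta_j+\sigma_t\beta_{j,t})\le\tfrac12\eta_jk_{j,t}(1-r_{j,t}^2).$$
Indeed, equality holds when $|\beta_{j,t}|\le\eta_j$. Otherwise, either $\sigma_t=r_{j,t}$ or $\eta_j+\sigma_t\beta_{j,t}<0$.

Levels with $n_j=0$ contribute nothing, so
$$L-M\le200B_0(\Gamma)+\tfrac12\sum_j\eta_jH_j+200\sum_{j:\,n_{j+1}>0}B_{j+1}(n_{j+1}).$$
Since $B_{j+1}\le2B_j$, part (b) bounds the last term by $\frac12\sum_j\eta_jH_j$.

(e) The claim is trivial if $n_j=0$. Otherwise, use the second test at level $j-1$. Lemma 9 and (4) give
$$\sum_tw_{j,t}\sigma_t(y_t-\beta_{j-1,t})\le\eta_{j-1}n_j+200B_{j-1}(n_j)\le2\eta_{j-1}n_j+1060\,d/\eta_{j-1}.$$
The claim follows because $|\beta_{j-1,t}|\le2\eta_{j-1}$ whenever $w_{j,t}>0$, and $\eta_{j-1}=2\eta_j$. ∎

*Proof of the upper bounds in Theorem 1.* Apply Lemma 10 to the best hypothesis, and split the sum in (d). By (a), the levels with $\eta_j<\eta/4$ contribute at most $\eta V$. The remaining levels include level $0$. By (a), (c) and (5), their contribution together with $200B_0(\Gamma)$ is at most
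$$CB_\eta(12M^\star+12000d)\le CB_\eta(M^\star).$$
This proves (1).

If $V=0$, then (2) is (1) with $\eta=1$. Otherwise let $\Lambda=\ln(e+M^\star/V)$. If $V\le d\Lambda$, take $\eta=1$ and use $V\le\sqrt{dV\Lambda}$. If $V>d\Lambda$, take $\eta=\sqrt{d\Lambda/V}$ and use $\ln(e+\Lambda M^\star/V)\le2\Lambda$. ∎

### 3.4 A Matching Lower Bound

We use an environment in which $-1$ is always the best prediction, but which searches for points whose labels happen to favor $+1$. The construction has several noise levels so that it can be reused in Section 4. Let $\Delta_i=\frac34\,2^{-i}$.

**Lemma 11.** *Let $N_0\ge N_1\ge\cdots\ge0$ and $T\ge N_0\ge64d$. Let $I$ be the last index with $N_I\ge64\cdot4^Id$, and let $S_i=\lfloor\log_{64}(N_i/(4^id))\rfloor$ for $i\le I$. There is a random sequence of $T$ examples with the following properties.*

*(a) The past determines, for each round, either that its label is $-1$ or that it has a type $i\in\{0,\dots,I\}$. On a round of type $i$, the label has conditional mean $-\Delta_i$.*

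*(b) For every $i$, the expected number of rounds of type at least $i$ is at most $N_i/2$.*

*(c) Every learner for $\mathcal S_d$ has $\mathbb E[\mathrm{Reg}-\Delta_IV]\ge\frac d4\sum_{i\le I}2^iS_i$.*

*Proof.* A *trial of type $i$* presents one point repeatedly, with independent labels of mean $-\Delta_i$, until these labels sum to $\pm2^i$. The trial succeeds if the sum is $+2^i$.

By the gambler's ruin formula, the success probability is $1/(1+\rho_i)$, where
$$\rho_i=\Big(\frac{1+\Delta_i}{1-\Delta_i}\Big)^{2^i}.$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\rho_i\le\rho_0=7$. So each trial succeeds with probability at least $1/8$. By Wald's identity, its expected length is at most $2^i/\Delta_i=\frac43\,4^i$.

Set $S_{I+1}=0$. A fresh point undergoes $S_0-S_1$ trials of type $0$, then $S_1-S_2$ trials of type $1$, and so on up to type $I$. It is discarded at its first failure, and it is a *winner* if it never fails. We take fresh points until there are $d$ winners, and afterwards present an unused point with label $-1$. The sequence is cut off at round $T$. Property (a) holds by construction.

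For (b), consider the process without the cutoff. An attempt at the $s$th trial from the end of the schedule produces a winner with probability at least $8^{-s}$. That trial is therefore attempted at most $d\,8^s$ times in expectation. Trials of type $i$ have $s\le S_i$, so the expected number of rounds of type $i$ is at most
$$d\cdot\tfrac87\,8^{S_i}\cdot\tfrac43\,4^i\le2^{i+1}\sqrt{dN_i}.$$
Summing over the types $i,\dots,I$ gives at most $2^{I+2}\sqrt{dN_i}$. This is at most $N_i/2$, since $64\cdot4^Id\le N_i$.

For (c), Markov's inequality shows that all $d$ winners appear by round $T$ with probability at least $1/2$. The labels of each winner sum to
$$\sum_i2^i(S_i-S_{i+1})\ge\tfrac12\sum_i2^iS_i.$$
On this event, the hypothesis that is $+1$ exactly on the winners makes at least $\frac d2\sum_i2^iS_i$ fewer mistakes than the constant $-1$. On every sequence, the best hypothesis does at least as well as that constant. Finally, by (a), the learner's expected loss exceeds that of the constant by at least $\Delta_I\,\mathbb E\sum_tp_t\ge\Delta_I\,\mathbb EV$. ∎

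*Proof of the lower bound in Theorem 1.* Let $I$ be the largest index with $\Delta_I\ge\eta$, so that $3/(8\eta)<2^I<1/\eta$. Apply Lemma 11 with $N_i=T$ for $i\le I$ and $N_i=0$ for $i>I$. Since $\eta^2T\ge64d$,
$$\mathbb E[\mathrm{Reg}-\eta V]\ge\frac d4\,2^I\big\lfloor\log_{64}(\eta^2T/d)\big\rfloor\ge cB_\eta(T).$$
Some sequence attains at least this expectation. ∎

## 4 Online Learning with an Arbitrary Noise Profile

### 4.1 The Upper Bound

The usual route to fast rates bounds $V$ in terms of the regret and substitutes into an inequality like (1). Under Tsybakov noise, this leaves a logarithmic factor. We instead use Lemma 10(e), which says that no hypothesis has much of an edge on the rounds that reach a deep level. The noise profile then limits how many such rounds there can be.

*Proof of Theorem 2.* Lemma 10(d), applied to the best hypothesis in hindsight, gives
$$\mathrm{Reg}\le200B_0(\Gamma)+\sum_j\eta_jH_j.$$
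We bound the right side by applying the other parts of the lemma with $\sigma_t=h(x_t)$.

By (c), $\mathbb E\Gamma\le3M_0+3000d$. By (a), (c) and Jensen's inequality, the first term and the levels $j\le2$ contribute at most $Cd\ln(e+M_0/d)\le C\Phi_d(M)$ in expectation.

For the levels $j\ge3$, define
$$\pi_j=\Pr[n_j>0],\qquad\nu_j=\frac{\eta_j^2\,\mathbb En_j}d,\qquad m_j=\frac{M_{j-2}}{4^{j-2}d}.$$
The weight $w_{j,t}$ is $\mathcal F_t$-measurable, and $\mathbb E[\sigma_ty_t\mid\mathcal F_t]=1-2\gamma_t$. Taking expectations in (e) gives
$$\mathbb E\sum_tw_{j,t}(1-2\gamma_t)\le8\eta_j\,\mathbb En_j+530\,d\pi_j/\eta_j.$$

If the second term on the right is the larger one, then $\nu_j\le67\pi_j$. Otherwise the weights $w_{j,t}$ have average edge at most $16\eta_j=2^{-(j-2)}\le1/2$. They are then feasible in (3) for $i=j-2$, and their average noise rate is at least $1/4$. This gives $\mathbb En_j\le4M_{j-2}$. In both cases,
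$$\nu_j\le m_j+67\pi_j.\tag{9}$$

If $n_{j+1}>0$, then (a) and (b) give $n_j\ge H_j\ge800d/\eta_j^2$. Markov's inequality and (9) yield
$$\pi_{j+1}\le\min\{1,\nu_j/800\}\le\min\{1,m_j\}+\pi_j/4.$$
Multiply by $2^{j+1}$ and sum over $j\ge3$. Only finitely many $\pi_j$ are nonzero, so we may rearrange to get
$$\sum_{j\ge3}2^j\pi_j\le16+4\sum_{j\ge3}2^j\min\{1,m_j\}\le16+8\sum_{j\ge3}2^j\ln(1+m_j).\tag{10}$$

Finally, (a) and (c) give $\eta_jH_j\le1601B_j(n_j)\mathbf 1[n_j>0]$. Using $\ln(e+a)\le1+\ln(1+a)$, Jensen's inequality and (9),
$$\mathbb E[\eta_jH_j]\le Cd\,2^j\big(\pi_j+\ln(1+\nu_j)\big)\le Cd\,2^j\big(\pi_j+\ln(1+m_j)\big).$$
By (10), the sum of these terms over $j\ge3$ is at most $C\Phi_d(M)$. ∎

### 4.2 Two Lower Bounds

The first lower bound holds for every class. It is a noisy version of the block construction of Ben-David et al. [2009].

**Lemma 12.** *Let $\mathcal H$ have dimension $d$, let $0<\Delta\le1$, and let $T\ge d/\Delta^2$. For every learner there are a hypothesis $h$ and an environment such that at most $d/\Delta^2$ rounds have edge $\Delta$ by design, all others have edge $1$, and $\mathbb E[\mathrm{Reg}]\ge d/(8e\Delta)$.*

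*Proof.* Choose a uniformly random branch of a shattered tree of depth $d$, and let $h$ realize it. Present each instance on the branch $q=\lfloor\Delta^{-2}\rfloor$ times in a row, flipping its label independently with probability $(1-\Delta)/2$. Label all remaining rounds by $h$.

Given the earlier blocks and the earlier turns of the branch, the true label of the current block is uniform. After $s\le q-1$ noisy copies, the two possible laws of the observations have Hellinger affinity $(1-\Delta^2)^{s/2}$. By Le Cam's two-point inequality, any prediction differs from the true label with probability at least $\frac14(1-\Delta^2)^s\ge1/(4e)$.

Each such disagreement costs $\Delta$ in expectation relative to $h$. The expected regret is therefore at least $dq\Delta/(4e)\ge d/(8e\Delta)$. Some fixed branch attains this bound. ∎

The second lower bound matches the whole profile.

*Proof of Theorem 3.* Lemma 12 with $\Delta=1$ gives regret at least $cd$ with the zero profile. If $N_0<64d$, then $\Phi_d(N)\le Cd$ by (6), and we are done.

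Otherwise, use the environment of Lemma 11 with $h\equiv-1$. All noise rates are below $1/2$, so $M_0\le N_0/4$. For $i\ge1$, a round that is not of type at least $i$ has edge at least $\frac32\,2^{-i}$. Weights feasible in (3) must therefore put at least a third of their expected mass on rounds of type at least $i$. By Lemma 11(b), their total expected mass is at most $3N_i/2$. Hence $M_i\le N_i$.

The terms of $\Phi_d(N)$ with $i\le I$ are at most $Cd\,2^iS_i$. For $i>I$ we have $N_i/(4^id)\le64\cdot4^{I+1-i}$, so those terms total at most $Cd\,2^I$. Since $S_I\ge1$, we get $\Phi_d(N)\le Cd\sum_{i\le I}2^iS_i$. Lemma 11(c) now proves the claim for $\mathcal S_d$.

For an infinite class $\mathcal H$, we use a Ramsey argument as in Li et al. [2022]. Start with $\mathcal H_0=\mathcal H$. At step $k$, choose a point $x_k$ on which $\mathcal H_{k-1}$ disagrees, and a label $b_k$ for which
$$\mathcal H_k=\{h\in\mathcal H_{k-1}:h(x_k)=b_k\}$$
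is infinite. Pick $h_k\in\mathcal H_{k-1}\setminus\mathcal H_k$. Then $h_k(x_l)=b_l$ for $l<k$, and $h_k(x_k)\ne b_k$.

Color each pair $k<l$ according to whether $h_k(x_l)=b_l$, and pass to an infinite monochromatic set. If equality fails on this set, the class contains infinitely many thresholds, contradicting $d<\infty$. So on this set, each $h_k$ differs from $b$ only at $x_k$. Discarding one point leaves a copy of $\mathcal S_1$, up to renaming the two labels at each point. The first part then gives regret at least $c\Phi_1(N)\ge c\Phi_d(N)/d$. ∎

### 4.3 Tsybakov Noise and Corrupted Labels

*Proof of Corollary 4.* For $i\ge2$, weights feasible in (3) put at least half their expected mass on rounds with edge at most $2^{1-i}$. Since $\gamma_t\le1/2$, this gives $M_i\le A\,2^{(1-i)\alpha}$. The same bound holds for $i\le1$, because letting $\eta\to1$ shows that the expected number of rounds with $\gamma_t>0$ is at most $A$.

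Let $\theta=(A/d)^{1/(2+\alpha)}\ge1$. Then $M_i/(4^id)\le(2\theta/2^i)^{2+\alpha}$. The inequality $\ln(1+a^{2+\alpha})\le(1+\alpha/2)\ln(1+a^2)$ and (6) give $\Phi_d(M)\le C(1+\alpha)d\theta$.

For the lower bound, apply Lemma 12 with $\Delta=1/\theta$. The noise condition holds because $d/\Delta^2=A\Delta^\alpha$, and this number is at most $T$. ∎

*Proof of Corollary 5.* Suppose that $2^{-i}\le\Delta/2$. Feasible weights of expected mass $a$ satisfy $\Delta a-2K\le\Delta a/2$, so $M_i\le4K/\Delta$. By (6), these indices contribute at most $C\sqrt{dK/\Delta}$ to $\Phi_d(M)$. For the other indices, use $M_i\le T$ and (5). ∎

## 5 Margin-Based Hypothesis Classes

*Proof of Theorem 6.* Call a sequence realizable if some $h\in\mathcal H$ makes no $\mu$-margin mistake on it. This property passes to subsequences. There is a deterministic learner that makes at most $\mathrm{Ldim}_\mu(\mathcal H)$ mistakes on every such sequence [Ben-David et al., 2009, Theorem 21]. Use it in place of SOA.

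Given $h$, set $\sigma_t=y_t$ if $y_th(x_t)\ge\mu$, and $\sigma_t=-y_t$ otherwise. Then $\sigma$ is a competitor whose mistakes are exactly the margin mistakes of $h$. In the stochastic model, $\mathbb E[\sigma_ty_t\mid\mathcal F_t]=1-2\gamma_t$. These are the only properties of $h$ used in Sections 3.3 and 4.1. ∎

For linear separators with weights and instances in the unit ball of a Hilbert space, and $\mu\le1$, the Perceptron has mistake bound $1/\mu^2$ [Novikoff, 1962]. With the Perceptron as its base learner, the cascade satisfies
$$L\le M^\star+\frac C\mu\sqrt{V\ln(e+M^\star/V)}+\frac C{\mu^2}\ln(e+\mu^2M^\star),$$
where $M^\star$ counts the margin mistakes of the best separator.

## 6 Extensions and Discussion

One learner, given only a mistake-bounded algorithm and its bound $d$, attains the optimal tradeoff between regret and variance. It also attains the optimal worst-case regret for every noise profile.

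**Unknown parameters and adaptive environments.** Algorithm 3 does not use $T$, $M^\star$ or any noise parameter. Its probabilities $p_t$ are deterministic functions of the observed data, and (1) holds on every sequence. The bounds therefore also apply to environments that react to past predictions.

**Comparison to batch learning.** The factor $\ln(e+\Delta^2T/d)$ in Corollary 5 has the same form as the factor found by Massart and Nédélec [2006] for VC classes under bounded noise. Ben-David et al. [2009] suggested seeking an online counterpart of the Tsybakov rates. Corollary 4 gives one that, for each fixed $\alpha$, is tight for every class.

**Computational complexity.** The forecasters take exact expectations over exponentially many runs of the base learner. We claim no computational efficiency, and we have not optimized the constants.

**Open questions.** Theorem 3 is tight up to a universal constant for $\mathcal S_d$, but only up to a factor $O(d)$ for a general infinite class. For a finite class under bounded noise, the regret stays bounded as $T$ grows, so $\Phi_d$ can overestimate it. It remains open to find a quantity that gives the optimal regret for every class and every profile at once. It is also open whether Theorems 1 and 2 extend to arbitrary label spaces.
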